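# Constraint-Aware Training with Quantized Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-aware (CA) training leaves a program analysis to the decoder, and therefore needs a narrower readout than cross-entropy (CE) training. Kim proved that when any $m$ of $n>2m$ tokens may be allowed, the minimum widths are $m-1$ and $2m$. That theorem uses real weights of unlimited precision. How far can the precision be lowered, and what then happens to the factor of two? We answer both questions, with exact leading constants, for every fixed set of weight values and for analyses with up to $\exp(m/\log^5m)$ distinct allowed sets. The CA width stays at $(1+o(1))m$. The CE width of the hardest analysis is
$$(2+o(1))\,m\cdot\max\Big\{1,\ \frac{\log(n/m)}{\rho\log m}\Big\},$$
where $\rho$ is the dimension, over the rationals, of the span of the differences between weight values. Thus one-bit weights match real weights up to vocabulary size $m^{2+o(1)}$ and no further. Past this threshold, the factor saved by externalization grows without bound, and we determine the loss of a readout that is too narrow.

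## 1 Introduction

A language model that writes programs is often deployed with a prefix analysis, which removes tokens that would break a syntax, scope, or typing rule. Kim [1] studies what is gained by *externalizing* the analysis, that is, by training only on probabilities renormalized over the allowed tokens. One gain is width. If at most $m$ tokens are allowed at a time, CA training needs a readout of width $m-1$, while CE training can need $2m$. Neither width depends on the vocabulary size $n$.

The CE readout behind this result places the tokens on a moment curve. With integer parameters, its entries are as large as $n^{2m}$. Deployed readouts instead draw their weights from a small set, which creates a second obstruction.

For example, give four variable names the binary rows
$$\texttt{x1}=(0,0),\quad \texttt{x2}=(1,1),\quad \texttt{x3}=(0,1),\quad \texttt{x4}=(1,0).$$
The first two rows have the same sum as the last two, so every hidden state satisfies $p(\texttt{x1})p(\texttt{x2})=p(\texttt{x3})p(\texttt{x4})$. If `x1` and `x2` are the names in scope and are used equally often, the excess CE loss is at least $\log2$. The CA loss is unaffected, since the analysis discards `x3` and `x4`.

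Such coincidences become unavoidable as the vocabulary grows. A quantized CE readout therefore faces two lower bounds: (*i*) a geometric one, which gives $2m$, and (*ii*) a counting one, which requires different allowed sets to have different row sums. Distinct sums are far from sufficient, because a single linear function must also separate each allowed set from all other tokens. The best earlier binary constructions we know have width $O(m\log(n/m))$ [6]. For $n$ a fixed power of $m$, this exceeds both bounds by a factor of order $\log m$.

Our main result is that the larger of the two bounds is attained, leading constant included (Theorem 3). The construction uses lines in a finite plane to store numbers of size nearly $\sqrt m$ in binary weights, at vanishing relative cost in width. We then show that, for large vocabularies, the optimal CE loss falls linearly with width up to this threshold (Theorem 4). The appendices contain complete proofs.

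## 2 Externalizing Analyses with a Quantized Readout

Let $V$ be a vocabulary of $n$ tokens. An analysis determines a family $\mathcal S$ of nonempty allowed sets $S\subsetneq V$, and $m$ denotes their largest size. Any such family arises from a scope analysis on a suitable corpus. A readout $R\in\mathbb R^{n\times w}$ of width $w$ maps a hidden state $h\in\mathbb R^w$ to $p_h=\operatorname{softmax}(Rh)$. Logarithms are natural unless a base is shown.

### 2.1 Capability

We use Kim's definition, with a restriction on the entries of $R$.

**Definition 1 (Quantized Capability).** A readout is *CE-capable* on $S$ if $\inf_h\operatorname{KL}(\pi\|p_h)=0$ for every distribution $\pi$ with support $S$. It is *CA-capable* on $S$ if this holds with $p_h$ renormalized on $S$. A *$Q$-readout* has all its entries in $Q\subset\mathbb R$. We write $w^Q_{\rm CE}$ and $w^Q_{\rm CA}$ for the least widths of $Q$-readouts that are capable on every $S\in\mathcal S$.

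Kim [1, Appendix B.1] proves the following two criteria.

- $R$ is CA-capable on $S$ if and only if the rows indexed by $S$ are affinely independent.
- $R$ is CE-capable on $S$ if and only if, in addition, some affine function of the rows is zero on $S$ and positive on $V\setminus S$.

We will use a dual condition. A matrix with rows indexed by $V$ *certifies* $S$ if the only $x\in\mathbb R^V$ that is orthogonal to every column and nonnegative outside $S$ is $x=0$.

**Lemma 2 (Certification).** A readout that certifies $S$ is CE-capable on $S$.

### 2.2 Weight Formats

We consider two kinds of format, each with parameters $\rho$ and $g$.

- **Fixed formats.** $Q$ is any fixed finite set of at least two reals. Here $g=1$, and $\rho$ is the dimension over $\mathbb Q$ of the rational span of $Q-Q$.
- **Growing integer formats.** $Q=\{0,1,\dots,g\}$ with $1\le g\le m^{O(1)}$. Here $\rho=1$.

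All asymptotic statements take $m\to\infty$ and $n/m\to\infty$, and constants may depend on the format. Define
$$L=(g\sqrt m)^{\rho},\qquad W=\max\Big\{2m,\ \frac{m\log(n/m)}{\log L}\Big\},\qquad M=\exp\Big(\frac m{\log^5m}\Big).$$
Informally, $L$ bounds the number of likely values of one column summed over a random allowed set.

## 3 The Cost of Quantization: Width

We begin with an example of how binary weights can imitate larger ones. Suppose a readout has $p^2$ columns, arranged as the cells of a $p\times p$ grid, and each token has one nonzero weight, equal to $1$ or $2$. Writing the weights in binary would double the width.

Instead, add one column for each horizontal and each vertical line of the grid. To store a $2$ in cell $z$, put a $1$ on the two lines through $z$ and on every *other* cell of those lines. To store a $1$, use only one line. The linear expression
$$(\text{horizontal line through }z')+(\text{vertical line through }z')-(\text{cell }z')$$
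returns the stored weight when $z'=z$ and zero otherwise. The hidden state can absorb this linear map, so the binary readout produces every logit vector that the original did. Its width is only $p^2+2p$.

With $o(p)$ directions in place of two, the same device stores weights of size $o(p)$ at vanishing relative cost. This range is enough to meet the counting bound.

**Theorem 3 (Minimum Quantized Width).** Suppose $n^3\le M$. Every analysis with at most $M$ distinct allowed sets, the largest of size $m$, satisfies
$$w^Q_{\rm CA}=(1+o(1))\,m,\qquad w^Q_{\rm CE}\le(1+o(1))\,W.$$
Some analysis with at most $n^3$ allowed sets, all of size $m$, satisfies
$$w^Q_{\rm CE}=(1+o(1))\,W.$$

The hypothesis covers the allowed sets occurring in any corpus of at most $M$ prefixes. Appendix B proves a stronger upper bound with no limit on the number of sets: for every distribution of prefixes, one readout of width $(1+o(1))W$ is CE-capable with probability greater than $1-1/M$.

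For $n=m^\nu$ with fixed $\nu>1$, the leading terms are as follows.

| Weights | CA width | CE width of the hardest analysis | $2m$ suffices exactly for |
|---|---|---|---|
| $\{0,1\}$, or any fixed rational format | $m$ | $2m\max\{1,\nu-1\}$ | $\nu\le2$ |
| $\{0,1,\sqrt2\}$ | $m$ | $2m\max\{1,\frac{\nu-1}2\}$ | $\nu\le3$ |
| $k$ fixed generic values | $m$ | $2m\max\{1,\frac{\nu-1}{k-1}\}$ | $\nu\le k$ |
| integers from $0$ to $m^\beta$ | $m$ | $2m\max\{1,\frac{\nu-1}{1+2\beta}\}$ | $\nu\le2+2\beta$ |

With real weights, Kim's bounds limit the ratio of the two widths to $2m/(m-1)$ for every analysis. With quantized weights, the largest ratio among the analyses in Theorem 3 is $(1+o(1))W/m$, which is unbounded.

The number of weight values does not determine this ratio. The ternary format $\{-1,0,1\}$ has the same leading term as one bit, while $\{0,1,\sqrt2\}$ halves the CE width for large vocabularies.

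## 4 The Cost of Quantization: Loss

Capability asks for arbitrarily small loss, so an incapable readout could still be accurate. The example in Section 1 suggests that this does not happen when row sums coincide. There, two sets with the same sum forced a constant loss. In general, if $N$ sets of size $m$ share a row sum, the uniform target on each has excess loss at least $\frac1m\log N-1$. For large vocabularies, this effect accounts for the entire leading term of the optimal loss.

**Theorem 4 (Loss Below the Minimum Width).** Suppose $n\ge mL^2$ and $w/W\to\gamma\in(0,1]$. Let $S$ be a uniformly random $m$-subset of $V$, and let $\pi_S$ be uniform on $S$. Then
$$\min_{R\in Q^{n\times w}}\ \mathbb E_S\inf_h\operatorname{KL}(\pi_S\|p_h)=(1-\gamma+o(1))\log\frac nm .$$

For instance, take $n=m^3$ and $w=2m$. A real readout attains arbitrarily small CE excess. The best binary readout has excess $(1+o(1))\log m$, half the excess of predicting uniformly over the whole vocabulary. The lower bound holds for every trunk and every training procedure.

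## 5 Discussion and Related Work

**Widths with Real Weights.** The threshold $2m$ comes from neighborly polytopes [2]. Besides Kim [1], Zucchet, Lee, and Linderman [3] obtain it for softmax readouts, and Wang et al. [4] for retrieval. The latter two papers also give random constructions that tolerate perturbations or have a margin, at the cost of a logarithmic factor in $n$. We restrict the weight values instead.

**Nonnegative Compressed Sensing.** Certification is the standard condition for unique recovery of a nonnegative vector supported on $S$. Donoho and Tanner [5] determine when random projections have this property, and a logarithmic factor in $n/m$ appears even for typical supports. Kueng and Jung [6] obtain width $O(m\log(n/m))$ with binary entries. Their guarantee covers all supports and tolerates noise, which ours does not. Our Lemma 8 is a standard expander argument from this area [7], used only for a vanishing fraction of the columns.

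**Coin Weighing.** For binary weights, the second term of $W$ is the classical counting bound for coin weighing [8, 9], and our entropy argument follows that tradition. Lindström [10] showed that binary weighings can carry logarithmically many bits each. For sparse signals, Hahn-Klimroth and Müller [11] decode efficiently within a constant factor of the bound. These decoders use the integrality of the signal. Bshouty and Mazzawi [12] allow real signals, but obtain linear independence, which is the CA criterion. None of these results supplies the separating function that CE requires.

Two further ideas are borrowed. Recovering a coordinate from disjoint lines through a point is familiar from finite-geometry codes and codes with disjoint repair groups [13]. Carrying several integer streams on rationally independent multipliers is familiar from real interference alignment [14].

**Scope of the Results.** As in [1], hidden states are unrestricted real vectors, and we do not claim that training finds our readouts. The $o(1)$ terms decay slowly, so the theorems give no numerical prediction for small models.

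We do not determine the quantized width needed to serve *all* $\binom nm$ sets simultaneously. Our CE lower bound applies to that family, but our construction may miss a $1/M$ fraction of it. For the CA statement, some limit on the number of sets is necessary. Capability on all $m$-sets forces distinct row sums on all $\lfloor m/2\rfloor$-sets, so by (2) below the CA width must then grow with $n$.

## A Proofs for Section 2: Capability

*Proof of Lemma 2.* Let $U\subseteq\mathbb R^V$ be the column span of $R$. No nonzero vector of $U^\perp$ is supported in $S$, so the rows indexed by $S$ are linearly independent.

Let $U_0$ consist of the vectors in $U$ that vanish on $S$, and suppose none is positive on all of $V\setminus S$. By Gordan's theorem of the alternative, some nonzero $y\ge0$ supported outside $S$ lies in $U_0^\perp=U^\perp+\mathbb R^S$. Hence some $x\in U^\perp$ agrees with $y$ outside $S$, contradicting certification. Both parts of Kim's criterion therefore hold. ∎

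## B Proofs for Section 3: Width

We first state the full version of Theorem 3. We then construct the CA and CE readouts, and finish with the lower bound.

### B.1 Full statement of Theorem 3

**Theorem 3.** The following statements hold without the assumption $n^3\le M$.

1. Every family $\mathcal S$ with largest set size $m$ satisfies
$$m-1\le w^Q_{\rm CA}\le m-1+\lceil\log_2|\mathcal S|\rceil.$$
2. For every distribution $\mathcal D$ on nonempty sets of at most $m$ tokens, some $Q$-readout of width $(1+o(1))W$ is CE-capable on $S\sim\mathcal D$ with probability greater than $1-1/M$. The $o(1)$ term does not depend on $\mathcal D$.
3. Fix $\epsilon\in(0,1)$ and draw $n^3$ independent uniform $m$-subsets of $V$. With probability $1-o(1)$, no $Q$-readout of width at most $(1-\epsilon)W$ is CE-capable on all of them.

The statement in Section 3 follows. Part 1 applies because $\log M=o(m)$. In part 2, take $\mathcal D$ uniform on $\mathcal S$, so that failure on even one set would have probability at least $1/M$. In part 3, let $\epsilon$ tend to zero sufficiently slowly.

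Adding a constant to all entries of $R$ leaves every $p_h$ unchanged. After translating $Q$, we may therefore choose reals $\theta_1,\dots,\theta_\rho$, linearly independent over $\mathbb Q$, such that
$$c\,\theta_i\in Q\qquad(1\le i\le\rho,\ \ c=0,1,\dots,g).\tag{1}$$
Write
$$\Gamma(K)=\Big\{\sum_ic_i\theta_i:\ c_i\in\mathbb Z,\ |c_i|\le K\Big\}.$$

### B.2 Constructing a CA readout

Affine independence of $m$ rows requires $w\ge m-1$. For the upper bound, choose the rows independently and uniformly from $\{0,\theta_1\}^w$.

An affine subspace of dimension $d$ contains at most $2^d$ points of this cube, since it projects injectively onto some $d$ coordinates. Revealing the rows of $S$ one at a time, the probability of an affine dependence is at most
$$\sum_{i=1}^{m-1}2^{i-1-w}<2^{m-1-w}.$$
A union bound over $\mathcal S$ proves part 1. ∎

### B.3 Constructing a CE readout

Say that a matrix *simulates* another on the same rows if its column span contains that of the other. It then certifies every set that the other certifies.

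We divide the vocabulary into blocks. Lemma 5 serves $r$ allowed tokens in a block with $2r+O(1)$ columns. Lemmas 6 and 7 convert these columns to the format $Q$. Lemma 8 handles the few allowed tokens that lie in unfavorable blocks.

**Serving one block.** We place many tokens on each of several disjoint edges of a cone over a cyclic polytope. One convex height function, shared by all edges, separates the tokens within an edge.

**Lemma 5.** Let $r,T,K\ge1$ be integers. Put
$$t=2r+1+\rho^2(2\rho+3),\qquad Y=2K(2T+1)^{2r}.$$
There are a set $\mathcal P$ of size $\lceil K^{2\rho}/2\rceil$ and a matrix with rows indexed by $\{1,\dots,T\}\times\mathcal P$, with $t$ columns and entries in $\Gamma(Y)$, that has the following property. Calling $\tau$ the *type* of row $(\tau,v)$, the matrix certifies every set of at most $r$ rows with distinct types, including the empty set.

*Proof.* Let $E=\{\sum_ic_i\theta_i:c_i\in\{0,\dots,K\}\}$, so that $|E|=(K+1)^\rho$. Ungar's theorem [15] states that $N$ noncollinear points in the plane determine at least $N-1$ directions. Apply it to $E\times E$ and discard the horizontal and vertical directions. The remaining slopes are symmetric under negation, so at least $(|E|^2-3)/2\ge K^{2\rho}/2$ of them are positive. We can therefore choose pairs $(a_v,b_v)$, $v\in\mathcal P$, of positive elements of $\Gamma(K)$ with distinct ratios.

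Define the height
$$\phi(v)=\sum_{k\in\mathcal P}|a_vb_k-a_kb_v|.$$
For $v_0\in\mathcal P$, define
$$\lambda_{v_0}(v)=\sum_{k\ne v_0}\operatorname{sgn}(a_{v_0}b_k-a_kb_{v_0})\,(a_vb_k-a_kb_v).$$
This is a linear function of $(a_v,b_v)$. It equals $\phi$ at $v_0$, while for $v\ne v_0$,
$$\phi(v)-\lambda_{v_0}(v)\ge|a_vb_{v_0}-a_{v_0}b_v|>0 .$$

The first $2r+1$ entries of row $(\tau,v)$ are
$$a_v(2\tau)^j+b_v(2\tau+1)^j,\qquad j=0,\dots,2r.$$
The other entries encode the height. Expanding the products gives $\phi(v)=\sum_{i,j}c_{ij}(v)\theta_i\theta_j$ with integers
$$|c_{ij}(v)|\le2K^2|\mathcal P|<(K+1)^{2\rho+3}.$$
Write each $c_{ij}(v)$ with $2\rho+3$ signed digits in base $K+1$, and store each digit multiplied by $\theta_1$. All entries lie in $\Gamma(Y)$, and $\phi$ lies in the column span.

Let $S$ have at most $r$ rows, with distinct types. Let $x$ be orthogonal to the columns and nonnegative outside $S$. Put
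$$F(z)=\prod_{\tau\text{ a type in }S}(z-2\tau)(z-2\tau-1).$$
This polynomial has degree at most $2r$ and is positive at every integer other than its roots. Hence $a_vF(2\tau)+b_vF(2\tau+1)$ is in the column span, vanishes on the types in $S$, and is positive on all other types. It follows that $x$ vanishes on all other types.

At most $2r$ nodes $2\tau,2\tau+1$ remain. Using their Lagrange interpolation polynomials in place of $F$ gives
$$\sum_vx_{\tau,v}a_v=\sum_vx_{\tau,v}b_v=0$$
for each type $\tau$ in $S$. Orthogonality to $\phi$ now gives
$$0=\sum_{(\tau,v_0)\in S}\ \sum_{v\ne v_0}x_{\tau,v}\big(\phi(v)-\lambda_{v_0}(v)\big).$$
Every term is nonnegative, so $x$ vanishes outside $S$. Finally, $x_{\tau,v_0}a_{v_0}=0$ shows that it vanishes on $S$. ∎

**Changing the base.** Expanding each entry into digits would round the number of digits *per entry* up to an integer, and lose the leading constant. The next lemma rounds only once per vector.

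**Lemma 6.** Let $t,Y\ge1$ and $B\ge2$ be integers. Put
$$s=\max\{t,\lceil t\log Y/\log B\rceil\},\qquad X=9^{t^2}B.$$
There is a linear map $\Psi:\mathbb R^s\to\mathbb R^t$ with $\Psi(\Gamma(X)^s)\supseteq\Gamma(Y)^t$.

*Proof.* It suffices to give every integer vector bounded by $Y$ an integer preimage bounded by $X$, since we can treat the coefficient of each $\theta_i$ separately. If $Y\le B$, take the identity.

We first show how to replace $j$ integers $y_i$, bounded by $Z\ge1$, with $j+1$ integers bounded by $3^jZ^{j/(j+1)}$. Let $\beta=\lceil Z^{1/(j+1)}\rceil+1\le3Z^{1/(j+1)}$, and consider
$$y_i=x_i+\beta x_{i+1}\qquad(1\le i\le j).$$
Setting $x_{j+1}=0$ and solving backwards gives an integer solution. Setting $x_1=0$ and solving forwards gives a real solution with all $|x_i|\le Z/(\beta-1)$. The two differ by a real multiple of the integer kernel vector $((-\beta)^j,\dots,-\beta,1)$. Rounding that multiple gives an integer solution bounded by
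$$\frac Z{\beta-1}+\frac{\beta^j}2\le\Big(1+\frac{3^j}2\Big)Z^{j/(j+1)}\le3^jZ^{j/(j+1)}.$$

Now suppose $Y>B$, and choose $k\ge0$ with $B<Y_0:=Y/B^k\le B^2$. Split off the $k$ lowest signed base-$B$ digits of each of the $t$ entries. The $t$ remaining integers are bounded by $Y_0$.

Apply the replacement step to them until their number is $j_*=\lceil t\log Y_0/\log B\rceil\le2t$. By induction, they are then bounded by
$$3^{t+(t+1)+\dots+(j_*-1)}\,Y_0^{t/j_*}\le9^{t^2}B.$$
There are $kt+j_*=s$ integers in total. Each step is undone by a linear map that does not depend on the entries. ∎

**Storing large entries on lines.**

**Lemma 7.** Let $p$ be prime, $\ell\le p$, and $G\le p^2$. Suppose a matrix has $G$ columns and at most one nonzero entry per row, and each entry is a sum of $\ell$ elements of $Q$. Then it is simulated by a matrix with entries in $Q$ and $G+\ell p$ columns.

*Proof.* Identify the original columns with distinct points of $\mathbb F_p^2$. The new matrix has one column for each of these points, and one for each line with slope in $\{1,\dots,\ell\}$.

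Consider a row whose nonzero entry is $c_1+\dots+c_\ell$ at the point $z$, with $c_i\in Q$. Put $c_i$ in the column of the line through $z$ with slope $i$, and in the column of every point $z'\ne z$ on that line. Put zero everywhere else. This is well defined because the lines meet only at $z$. Zero rows stay zero.

For any point $z'$, add the $\ell$ line columns through $z'$ and subtract the point column of $z'$. In the row under consideration, the result is:

- $c_1+\dots+c_\ell$, if $z'=z$;
- $c_i-c_i=0$, if $z'\neq z$ lies on the line of slope $i$ through $z$;
- $0$, otherwise.

This combination is therefore the original column $z'$. ∎

**Handling the remaining tokens.**

**Lemma 8.** For every integer $u\ge1$, some $0/1$ matrix with $n$ rows and $32u(\lceil\log_2n\rceil+2)$ columns certifies every set of at most $u$ tokens.

*Proof.* Take $d=\lceil\log_2n\rceil+2$ groups of $32u$ columns. Each row has one independent, uniformly placed $1$ in each group.

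Fix $k\le2u$ rows and reveal their $kd$ ones in turn. Each lands in an already used column with conditional probability at most $1/16$. The probability that at least half do so is at most $2^{kd}16^{-kd/2}\le(4n)^{-k}$. Since $\sum_{k\ge1}n^k(4n)^{-k}<1$, there is a matrix in which any $k$ rows, $1\le k\le2u$, meet more than $kd/2$ columns.

Suppose $x\ne0$ is orthogonal to its columns and has at most $u$ negative entries. The positive and negative supports of $x$ meet exactly the same columns, so both are nonempty. Let the smaller have size $j\le u$, and add to it $j$ rows from the other. These $2j$ rows meet at most $jd$ columns, a contradiction. ∎

**Proof of part 2.** Set
$$r=\lceil\log^{1/3}m\rceil,\qquad T=\lceil\log^4m\rceil,\qquad G=\Big\lceil(1+r^{-1/3})\frac mr\Big\rceil,$$
$$K=\big\lceil(n/m)^{1/(2\rho)}\log m\big\rceil,\qquad u=\lfloor m/\log^2m\rfloor .$$
Take $\mathcal P,t,Y$ from Lemma 5. All estimates below are for sufficiently large $m$.

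*Assigning tokens to blocks.* Give each token an independent uniform block in $\{1,\dots,G\}$ and type in $\{1,\dots,T\}$.

Since $GT\ge m$, each (block, type) pair receives at most $n/m$ tokens in expectation. Let $k=|\mathcal P|\ge\frac12(n/m)\log^2m$. A given pair receives $k$ or more tokens with probability at most $(en/(mk))^k\le2^{-k}$. There are at most $m^2$ pairs, so with probability $1-o(1)$ none does. On this event, we give the tokens of each block distinct rows of the matrix in Lemma 5, respecting their types.

*Counting tokens in bad blocks.* Fix $S$ with $|S|\le m$. Call a block *good* if it contains at most $r$ tokens of $S$ and they have distinct types. Otherwise call it *bad*.

Fix $v\in S$. The number of other tokens of $S$ in its block is binomial with mean at most $r/(1+r^{-1/3})$. By the Chernoff bound, it reaches $r$ with probability at most $\exp(-r^{1/3}/6)$. The expected number of pairs of tokens of $S$ in that block with equal types is at most
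$$\frac m{GT}+\frac{m^2}{2G^2T}\le\frac{2r^2}T .$$
Both bounds are $o(\log^{-3}m)$. Hence the number $Z_S$ of tokens of $S$ in bad blocks has expectation at most $u/2$.

Each block contributes between $0$ and $r$ to $|S|-Z_S$. Reassigning one token affects at most two blocks, so it changes $Z_S$ by at most $2r$. The bounded-differences inequality gives
$$\Pr[Z_S>u]\le\exp\Big(-\frac{u^2}{8mr^2}\Big)<\frac1{2M},$$
since the exponent has order $m/\log^{14/3}m$.

Average over $S\sim\mathcal D$ and apply Markov's inequality. With probability at least $1/2$, the assignment satisfies $\Pr_{S\sim\mathcal D}[Z_S>u]<1/M$. Fix an assignment that has this property and also admits distinct rows.

*An unquantized readout.* Let $A$ have $t$ columns for each block. They contain the assigned rows from Lemma 5 on that block, and zero elsewhere. Let $C$ be $\theta_1$ times the matrix of Lemma 8.

We claim that $[A\mid C]$ certifies every $S$ with $Z_S\le u$. Let $x$ be orthogonal to its columns and nonnegative outside $S$. On each good block, extend $x$ by zero to the unused rows and apply Lemma 5. This shows that $x$ vanishes on every good block. Thus $x$ has at most $u$ negative entries, and Lemma 8 gives $x=0$.

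*Converting to the format $Q$.* The entries of $C$ already lie in $Q$, so it remains to simulate $A$. Put
$$\ell_0=\Big\lfloor\frac{\sqrt m}{\log m}\Big\rfloor,\qquad \ell=\rho\ell_0,\qquad B=\Big\lfloor\frac{g\ell_0}{2\cdot9^{t^2}}\Big\rfloor .$$
Apply Lemma 6, and replace each token's $t$ entries by a preimage in $\Gamma(X)^s$. Add $X\sum_i\theta_i$ to each of these $s$ entries, and append one more entry equal to $\theta_1$. Within each block, the resulting $s+1$ columns simulate the original $t$, because the appended column can undo the shift.

Every new entry has the form $\sum_ic_i\theta_i$ with $0\le c_i\le2X\le g\ell_0$. By (1), it is a sum of $\ell$ elements of $Q$.

For each $j\le s+1$, collect the $j$th column of every block. This gives a matrix with $G$ columns and at most one nonzero entry per row. By Bertrand's postulate, there is a prime $p$ with $\sqrt G\le p\le2\sqrt G+2$. Since $\ell=o(\sqrt G)$, Lemma 7 applies and $\ell p=o(G)$. Thus $A$ is simulated by a $Q$-matrix with $(s+1)(G+\ell p)$ columns.

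*Counting the columns.* We have $t=(2+o(1))r$, $t^2=o(\log m)$, and $r\log T=o(\log m)$. Therefore
$$\log B=(1+o(1))\frac{\log L}\rho,\qquad \log Y=\frac{\log(n/m)}{2\rho}+o(\log m).$$
It follows that
$$s+1=(2+o(1))\,r\max\Big\{1,\frac{\log(n/m)}{2\log L}\Big\}=(1+o(1))\frac{rW}m .$$
As $G+\ell p=(1+o(1))m/r$, the simulation of $A$ has $(1+o(1))W$ columns.

The matrix $C$ has $O(m\log n/\log^2m)$ columns. This is $o(W)$, because $\log L=O(\log m)$ implies $W=\Omega(m\log n/\log m)$. Lemma 2 completes the proof. ∎

### B.4 Why narrower CE readouts fail

Fix a $Q$-readout of width $w$, and let $\alpha$ be the fraction of $m$-subsets on which it is CE-capable.

**The counting bound.** Let $S$ be a uniform $m$-subset and $\sigma(S)$ the sum of its rows. Since $0\in Q$, the additive group generated by $Q$ is isomorphic to $\mathbb Z^\rho$. In a fixed basis, the elements of $Q$ have integer coordinates of size $O(g)$.

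Thus $\sigma(S)$ is described by $\rho w$ integers. Each is a sum of $m$ terms sampled without replacement, and so has variance $O(g^2m)$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. By subadditivity,
$$H(\sigma(S))\le w\,(\log L+O(1)).\tag{2}$$

Suppose the readout is CE-capable on $S$, and let $f$ be the affine function in Kim's criterion. For an $m$-set $S'$, the sum of $f$ over $S'$ is determined by $\sigma(S')$, and it is zero only for $S'=S$. So no other $m$-set has the row sum of $S$. Each capable set therefore contributes $\binom nm^{-1}\log\binom nm$ to the entropy, which gives
$$\alpha\le\frac{H(\sigma(S))}{\log\binom nm}\le\frac{w(\log L+O(1))}{m\log(n/m)}.\tag{3}$$

**The geometric bound.** Distinct capable $m$-sets determine distinct $(m-1)$-dimensional faces of the convex hull of the rows. Let this polytope have dimension $d\le w$.

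The Upper Bound Theorem [16] states that a $d$-polytope with at most $n$ vertices has no more faces of each dimension than the cyclic $d$-polytope with $n$ vertices. The latter is simplicial and has at most $2\binom n{\lfloor d/2\rfloor}$ facets. Hence
$$\alpha\binom nm\le2^{d+1}\binom n{\lfloor d/2\rfloor}.$$
For $1\le j\le m$, we have $\binom n{j-1}/\binom nj\le m/(n-m)$. If $w\le2(1-\epsilon)m$, it follows that
$$\alpha\le2^{2m+1}\Big(\frac m{n-m}\Big)^{\epsilon m}=o(1).\tag{4}$$

**Proof of part 3.** Padding with zero columns, we may take $w=\lfloor(1-\epsilon)W\rfloor$. Apply (4) when $W=2m$, and (3) otherwise. For large $m$, every $Q$-readout of this width has $\alpha\le1-\epsilon/2$.

There are $|Q|^{nw}$ such readouts, with $w\le n$ and $\log|Q|=O(\log m)$. The probability that any of them is capable on all $n^3$ random sets is at most
$$|Q|^{nw}(1-\epsilon/2)^{n^3}\le\exp\big(O(n^2\log m)-\epsilon n^3/2\big)=o(1).\qquad∎$$

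## C Proofs for Section 4: Loss

We prove Theorem 4. Since $n\ge mL^2$, we have $W=m\log(n/m)/\log L$.

**A lower bound for every readout.** Let $N(S)$ be the number of $m$-sets with row sum $\sigma(S)$. For any $h$, the product $\prod_{v\in S}p_h(v)$ depends on $S$ only through $\sigma(S)$. Expanding $(\sum_vp_h(v))^m=1$ therefore gives
$$N(S)\,m!\prod_{v\in S}p_h(v)\le1 .$$
Using $m!\ge(m/e)^m$,
$$\operatorname{KL}(\pi_S\|p_h)=-\log m-\frac1m\sum_{v\in S}\log p_h(v)\ge\frac1m\log N(S)-1 .$$
Also $\mathbb E\log N(S)=\log\binom nm-H(\sigma(S))$. By (2),
$$\mathbb E_S\inf_h\operatorname{KL}(\pi_S\|p_h)\ge\log\frac nm-1-\frac wm(\log L+O(1))=(1-\gamma-o(1))\log\frac nm .$$

**A readout attaining the bound.** Fix $0<\epsilon<\gamma/2$. Choose $V_1\subset V$ of size $\lfloor(\gamma-2\epsilon)n\rfloor$, and let $m'=\lfloor(\gamma-\epsilon)m\rfloor$. By Chebyshev's inequality, $|S\cap V_1|<m'$ with probability $1-o(1)$.

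Introduce one extra token $*$. Apply part 2 of Theorem 3, with size bound $m'$, to the vocabulary $V_1\cup\{*\}$ and the law of $S'=(S\cap V_1)\cup\{*\}$ conditioned on $|S\cap V_1|<m'$. The resulting readout has width $(\gamma-\epsilon+o(1))W\le w$. Give every token outside $V_1$ the row of $*$, and pad to width $w$.

With probability $1-o(1)$, we have $|S\cap V_1|<m'$ and the smaller readout is CE-capable on $S'$. Kim's criterion then lets us prescribe the relative logits on $S'$ while sending those on $V_1\setminus S$ to $-\infty$. In the limit, we give probability $1/m$ to each token of $S\cap V_1$, and spread the remaining mass $\beta=|S\setminus V_1|/m$ uniformly over $V\setminus V_1$. The excess loss is at most
$$\beta\log\frac n{\beta m}\le\beta\log\frac nm+1 .$$

On all other sets take $h=0$, which has excess loss $\log(n/m)$. Since $\mathbb E\beta=1-\gamma+2\epsilon+o(1)$, the expected excess is at most $(1-\gamma+2\epsilon+o(1))\log(n/m)$. Letting $\epsilon\to0$ proves the theorem. ∎
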